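# On order isomorphisms of law invariant risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the Kusuoka representation can be recovered from the pointwise order of risk measures alone. On the standard nonatomic probability space, multiplying the odds $\alpha/(1-\alpha)$ of all confidence levels in a Kusuoka representation by one positive constant gives a risk measure which does not depend on the chosen representation. Expectiles arise in this way from absolute semideviations. We prove that these operations are the only order automorphisms of the class of real valued law invariant coherent risk measures on $L_p$, $p\in[1,\infty]$, and that the classes with different $p$ are not isomorphic. Neither continuity nor preservation of mixtures is assumed. The result follows from a description of all order isomorphisms between downward closed families of such risk measures. We also determine the order automorphisms of the class of real valued, not necessarily normalized, law invariant convex risk measures.

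**Key Words:** coherent risk measures, law invariance, Kusuoka representation, Average Value-at-Risk, order isomorphism, expectiles

## 1 Introduction

The Kusuoka representation [11] builds all law invariant coherent risk measures from the Average Value-at-Risk by two operations, mixing and taking maxima. Shapiro [15] showed that a mixture determines its mixing measure, whereas a maximum of mixtures can be written in many ways (minimal representations are studied in [13]). Therefore a relabeling of the confidence levels need not define an operation on risk measures. Which invertible relabelings do? More generally, which bijections of the class of law invariant coherent risk measures preserve the relation of being more conservative? We show that both questions lead to the same one-parameter group. In particular, the order by itself determines the family of Average Value-at-Risk measures and the operation of mixing. We begin with the notation and the facts which will be used.

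- Throughout the paper $(\Omega,\mathcal F,P)$ is the interval $[0,1]$ with Lebesgue measure, $L_p:=L_p(\Omega,\mathcal F,P)$, and $p,q\in[1,\infty]$.

A function $\rho:L_p\to\mathbb R$ is a *convex risk measure* if it is convex, nondecreasing with respect to the almost sure order, and satisfies $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$. As in [15], we do not require $\rho(0)=0$. A convex risk measure is *coherent* if it is positively homogeneous [3], and *law invariant* if $\rho(Z)$ is determined by the distribution of $Z$. We write $\mathcal C_p$ for the class of law invariant convex risk measures on $L_p$, and $\mathcal R_p$ for its coherent members.

Both classes are ordered pointwise, and $\rho\vee\rho'$ denotes the pointwise maximum. An *order isomorphism* is a bijection $\Psi$ such that $\rho\le\rho'$ iff $\Psi\rho\le\Psi\rho'$. A *lower set* is a subset of an ordered set which, together with any element, contains all smaller ones.

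For a quantile function $F_Z^{-1}$ of $Z$ put

$$\mathsf{AV@R}_\alpha(Z):=\frac1{1-\alpha}\int_\alpha^1F_Z^{-1}(u)\,du,\quad\alpha\in[0,1),\qquad \mathsf{AV@R}_1(Z):=\operatorname{ess\,sup}(Z).\tag{1.1}$$

Every $\rho\in\mathcal C_\infty$ can be written as

$$\rho(Z)=\sup_{(\mu,m)\in\mathfrak M}\left\{\int_0^1\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha)+m\right\},\tag{1.2}$$

where $\mathfrak M$ is a nonempty set of pairs consisting of a probability measure $\mu$ on $[0,1]$ and a real number $m$. For coherent $\rho$ one can take all $m$ equal to zero. This is due to Kusuoka [11] and to Frittelli and Rosazza Gianin [6], under a semicontinuity assumption which was removed in [9]. Conversely, any real valued functional of the form (1.2) is a law invariant convex risk measure.

Members of $\mathcal C_p$ are norm continuous [14]. Hence they, and the inequalities between them, are determined by restriction to $L_\infty$, and we regard $\mathcal C_p$ as a subset of $\mathcal C_\infty$. With this convention, $\rho\in\mathcal C_\infty$ belongs to $\mathcal C_p$ iff

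$$\sup_{n}\rho(\min\{Z,n\})<\infty\quad\text{for every nonnegative }Z\in L_p.\tag{1.3}$$

Necessity follows from monotonicity. For sufficiency, monotone convergence and the bounds $\mathbb E[Z]\le\mathsf{AV@R}_\alpha(Z)\le\mathsf{AV@R}_\alpha([Z]_+)$ show that the right hand side of (1.2) is finite on $L_p$. Thus $\mathcal C_p$ and $\mathcal R_p$ are lower sets of $\mathcal C_\infty$ and $\mathcal R_\infty$, respectively. They are different for different $p$, since for $p<q$ the member $\mathbb E[Z]+\|[Z-\mathbb E[Z]]_+\|_q$ of $\mathcal R_q$ violates (1.3).

Let $y(\alpha):=\alpha/(1-\alpha)\in[0,\infty]$ be the odds of the level $\alpha$. For $c>0$ the bijection

$$\theta_c(\alpha):=\frac{c\alpha}{1-\alpha+c\alpha}$$

of $[0,1]$ multiplies the odds by $c$. For $\rho$ given by (1.2) define

$$(S_c\rho)(Z):=\sup_{(\mu,m)\in\mathfrak M}\left\{\int_0^1\mathsf{AV@R}_{\theta_c(\alpha)}(Z)\,d\mu(\alpha)+m\right\}.\tag{1.4}$$

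Theorem 3.1 will show that the maps $S_c$ are all the order automorphisms of $\mathcal R_p$.

Order isomorphisms of the class of *all* proper lower semicontinuous convex functions were determined by Artstein-Avidan and Milman [2] on $\mathbb R^n$, and by Iusem, Reem and Svaiter [8] on Banach spaces. The closest result to ours is due to Cheng and Luo [5, Theorem 1.8]: every order automorphism of the class of all extended real valued lower semicontinuous sublinear functions on a Banach space is induced by a linear change of variable. These theorems do not cover law invariant classes, and the answer here is of a different kind (see Remark 1.1). We are not aware of earlier work on order isomorphisms of law invariant risk measures.

**Proposition 1.1** *For every $c>0$ and $Z\in L_\infty$ there is $Z_c\in L_\infty$ such that*

$$\mathsf{AV@R}_\alpha(Z_c)=\mathsf{AV@R}_{\theta_c(\alpha)}(Z),\quad\alpha\in[0,1].\tag{1.5}$$

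*Consequently $(S_c\rho)(Z)=\rho(Z_c)$ does not depend on the set $\mathfrak M$. The map $S_c$ is an order automorphism of $\mathcal C_p$ and of $\mathcal R_p$, and $S_cS_d=S_{cd}$.*

**Proof.** Let $\mathcal N$ be the cone of nonnegative Borel measures $\nu$ on $(0,\infty)$ with $\int(1+s)\,d\nu(s)<\infty$. For $Z\in L_\infty$, let $\nu_Z$ be the image under $y$ of the measure $(1-u)\,dF_Z^{-1}(u)$ on $(0,1)$. The Stieltjes measure $dF_Z^{-1}$ can be any finite measure, and $1+y(u)=(1-u)^{-1}$. Hence $Z\mapsto(\mathbb E[Z],\nu_Z)$ gives a bijection between distributions with bounded support and $\mathbb R\times\mathcal N$.

For the quantile function $\mathbf 1_{(u,1)}$ the difference $\mathsf{AV@R}_\alpha-\mathbb E$ equals $(1-u)\min\{y(u),y(\alpha)\}$. Up to a constant, $F_Z^{-1}$ is the integral of these step functions with respect to $dF_Z^{-1}(u)$. Therefore

$$\mathsf{AV@R}_\alpha(Z)=\mathbb E[Z]+\int_0^\infty\min\{s,y(\alpha)\}\,d\nu_Z(s),\quad\alpha\in[0,1].\tag{1.6}$$

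Choose $Z_c$ with the same mean as $Z$, and with $\nu_{Z_c}$ equal to $c$ times the image of $\nu_Z$ under $s\mapsto s/c$. Since $c\min\{s/c,y\}=\min\{s,cy\}$, we obtain (1.5).

It follows that $S_c$ is well defined, order preserving, and preserves coherence. The group law follows from $\theta_c\circ\theta_d=\theta_{cd}$. Finally, for $k:=\max\{1,c\}$ and bounded $Z\ge0$, formula (1.6) gives $\mathsf{AV@R}_{\theta_c(\alpha)}(Z)\le\mathsf{AV@R}_\alpha(kZ)$, and hence $(S_c\rho)(Z)\le\rho(kZ)$. Thus $S_c$ and its inverse $S_{1/c}$ preserve condition (1.3). ∎

**Remark 1.1** The transformation of distributions used above is essentially known in another context. On two-point distributions, the map $Z\mapsto\mathbb E[Z]+c^{-1/2}(Z_c-\mathbb E[Z])$ keeps the mean and the variance, and divides the odds of the lower value by $c$. This is how Kloeckner [10] defines his exotic flow of isometries of the quadratic Wasserstein space of the line. Its action on quantile functions is computed in [7]. Another substitution which comes from a transformation of distributions is $\alpha\mapsto\alpha_0+(1-\alpha_0)\alpha$. It yields the tail risk measures of Liu and Wang [12], but it is not onto.

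For $c\neq1$ there is no linear operator $L$ on $L_\infty$ with $S_c\rho=\rho\circ L$ for all $\rho\in\mathcal R_\infty$. Indeed, $LZ$ would be distributed as $Z_c$. So $L$ would preserve the mean and the essential supremum, and by linearity also the essential infimum. But $\mathbb E[Z]-\operatorname{ess\,inf}(Z)$ is the total mass of $\nu_Z$, which is multiplied by $c$.

## 2 A preliminary analysis

Let $\mathfrak F$ be the cone of concave functions $f:(0,\infty)\to[0,\infty)$, ordered pointwise. For $f\in\mathfrak F$ the function $f(s)$ is nondecreasing and $f(s)/s$ is nonincreasing. In particular $f(s)\le(1+s)f(1)$, and we can define

$$\langle f,\nu\rangle:=\int_0^\infty f\,d\nu,\qquad\rho_f(Z):=\mathbb E[Z]+\langle f,\nu_Z\rangle,\qquad\nu\in\mathcal N,\ Z\in L_\infty.\tag{2.1}$$

Since $\mathcal N$ contains the point masses, $\rho_f\le\rho_g$ iff $f\le g$.

Put $\mathfrak F_1:=\{f\in\mathfrak F:f(s)\le s\text{ for all }s\}$. The right derivative of $f\in\mathfrak F_1$ is the survival function of a probability distribution on $[0,\infty]$. Hence $\mathfrak F_1$ consists exactly of the functions $\int_0^1\min\{s,y(\alpha)\}\,d\mu(\alpha)$. By (1.6), the functionals $\rho_f$ with $f\in\mathfrak F_1$ are exactly the mixtures $\int_0^1\mathsf{AV@R}_\alpha\,d\mu(\alpha)$. Following [1] we call them *spectral*, allowing a mass at $\alpha=1$. The function $f$ is the usual concave distortion function written in other coordinates.

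The members of $\mathfrak F_1$ are Lipschitz with constant one, so $\mathfrak F_1$ is compact and metrizable in the topology of pointwise convergence. By dominated convergence, $\langle\cdot,\nu\rangle$ is continuous on $\mathfrak F_1$.

**Definition 2.1** *Let $\mathcal L$ be a lower set of $\mathcal R_\infty$ or of $\mathcal C_\infty$. We call $\rho\in\mathcal L$ irreducible if $\rho=\rho_1\vee\rho_2$, with $\rho_1,\rho_2\in\mathcal L$, implies that $\rho=\rho_1$ or $\rho=\rho_2$.*

**Theorem 2.1** *Let $\mathcal L$ be a lower set of $\mathcal R_\infty$ or of $\mathcal C_\infty$. Then:* (i) *$\rho\in\mathcal L$ is irreducible iff $\rho=\rho_f+m$ with $f\in\mathfrak F_1$ and $m\in\mathbb R$, where $m=0$ in the coherent case,* (ii) *if $\sigma_0,\sigma_1$ are irreducible and incomparable, and $\sigma_0\vee\sigma_1\in\mathcal L$, then the maximal irreducible elements below $\sigma_0\vee\sigma_1$ are exactly the mixtures $(1-t)\sigma_0+t\sigma_1$, $t\in[0,1]$.*

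**Proof.** By (1.2) we have $\rho(Z)=\mathbb E[Z]+H(\nu_Z)$, where

$$H(\nu):=\sup_{(f,m)\in M}\{\langle f,\nu\rangle+m\}$$

is a convex function on $\mathcal N$ and $M\subset\mathfrak F_1\times\mathbb R$. In the coherent case we take $M\subset\mathfrak F_1\times\{0\}$. We may assume that $M$ is closed. On $M$ we have $m\le H(0)$ and $0\le\langle f,\nu\rangle\le\int s\,d\nu$. Hence for each $\nu$ the set $M(\nu)$ of maximizers is nonempty and compact.

Let $\rho=\rho_f+m$, so that $H$ is affine. Suppose that $H=H_1\vee H_2$, with convex $H_i$, and that $H_i(\nu_i)<H(\nu_i)$ for $i=1,2$. Then both $H_1$ and $H_2$ are smaller than $H$ at $(\nu_1+\nu_2)/2$, which is impossible. So $\rho$ is irreducible.

Conversely, let $\rho$ be irreducible. If $H$ is not affine, there are $\nu_1,\nu_2$ with

$$2\delta:=H(\nu_1)+H(\nu_2)-2H\big((\nu_1+\nu_2)/2\big)>0.$$

The sets $M_i:=\{(f,m)\in M:\langle f,\nu_i\rangle+m\le H(\nu_i)-\delta\}$, $i=1,2$, cover $M$. They are nonempty, because $M(\nu_1)\subset M_2$ and $M(\nu_2)\subset M_1$. They define two members of $\mathcal L$, both different from $\rho$, whose maximum is $\rho$. This contradiction shows that $H$ is affine.

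It follows that a maximizer at $(\nu_1+\dots+\nu_n)/n$ is a maximizer at each $\nu_i$. So the compact sets $M(\nu)$ have the finite intersection property, and some $(f,m)$ belongs to all of them. That is, $\rho=\rho_f+m$. This proves (i).

Let $\sigma\le\sigma_0\vee\sigma_1$ be irreducible. By (i), the set

$$\big\{\big(\sigma(Z)-\sigma_0(Z),\ \sigma(Z)-\sigma_1(Z)\big):Z\in L_\infty\big\}\subset\mathbb R^2$$

is an affine image of $\mathcal N$, and hence is convex. It does not meet the open positive quadrant. Separating the two sets we find $t\in[0,1]$ with $\sigma\le(1-t)\sigma_0+t\sigma_1$. These mixtures are irreducible, lie below $\sigma_0\vee\sigma_1$, and are pairwise incomparable. This proves (ii). ∎

Let $\Psi:\mathcal L\to\mathcal L'$ be an order isomorphism between two lower sets of $\mathcal R_\infty$, or between two lower sets of $\mathcal C_\infty$. It has the following properties.

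(P1) If $\rho\in\mathcal L$ is the pointwise supremum of a family $\rho_i\in\mathcal L$, then $\Psi\rho=\sup_i\Psi\rho_i$ pointwise.

(P2) $\Psi$ maps the irreducible elements of $\mathcal L$ onto those of $\mathcal L'$. For $\sigma_0,\sigma_1$ as in Theorem 2.1(ii), it maps the segment joining $\sigma_0$ and $\sigma_1$ onto the segment joining $\Psi\sigma_0$ and $\Psi\sigma_1$.

Indeed, $\sup_i\Psi\rho_i$ lies below $\Psi\rho$ and therefore belongs to $\mathcal L'$. Its preimage dominates every $\rho_i$, and hence $\rho$. This gives (P1). Property (P2) follows from (P1), applied to $\Psi$ and $\Psi^{-1}$, and Theorem 2.1.

**Remark 2.1** For $p<\infty$, the spectral risk measures are characterized in [15, Theorem 3.1] by the property that the dual set is generated by a single element. Theorem 2.1(i) is an order theoretic counterpart of that characterization. The plan of recovering affine functions from the order is taken from [2, 8], and the way of recovering segments from [5, Lemma 2.3]. In those settings the affine functions form a vector space, and the fundamental theorem of affine geometry applies. Here they may fill an arbitrarily small part of a simplex, and (P2) says nothing about segments with comparable endpoints. We use instead the following two-parameter family.

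**Definition 2.2** *A ramp is a function $\tau_{a,b}(s):=\min\{as,b\}$, where $a,b\in(0,\infty]$ are not both infinite.*

Clearly $\tau_{a,b}\le\tau_{a',b'}$ iff $a\le a'$ and $b\le b'$. A ramp belongs to $\mathfrak F_1$ iff $a\le1$, and then

$$\rho_{\tau_{a,b}}=(1-a)\mathbb E+a\,\mathsf{AV@R}_\alpha,\quad\text{where }y(\alpha)=b/a.\tag{2.2}$$

We also need the involution $f^\sharp(s):=sf(1/s)$. It is a linear order automorphism of $\mathfrak F$, and $\tau_{a,b}^\sharp=\tau_{b,a}$. Since $dF_{-Z}^{-1}$ is the image of $dF_Z^{-1}$ under $u\mapsto1-u$, we have

$$\langle f,\nu_{-Z}\rangle=\langle f^\sharp,\nu_Z\rangle.\tag{2.3}$$

We write $g<f$ if $g\le f$ and $g\ne f$.

**Lemma 2.1** *Let $f\in\mathfrak F$, $f\ne0$. Then:* (i) *$f$ is the pointwise supremum of the ramps below it,* (ii) *$f$ is a ramp iff for any $f_1,f_2\in\mathfrak F$ with $f_1,f_2<f$ there is $g\in\mathfrak F$ with $f_1,f_2\le g<f$.*

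**Proof.** The function $f$ is strictly positive. For $r>0$, the monotonicity of $f(s)$ and of $f(s)/s$ gives

$$\tau_{f(r)/r,\,f(r)}\le f,\quad\text{with equality at }s=r.\tag{2.4}$$

This proves (i).

Suppose that $f$ has the property stated in (ii). For $r>0$, the functions $f_1(s):=\min\{f(s),f(r)\}$ and $f_2(s):=\min\{f(s),sf(r)/r\}$ belong to $\mathfrak F$, and their pointwise maximum is $f$. So one of them equals $f$. That is, either $f$ is constant on $[r,\infty)$, or $f(s)/s$ is constant on $(0,r]$. Let $r_0\in[0,\infty]$ be the supremum of those $r$ for which the second alternative holds, with $r_0:=0$ if there are none. Then $f(s)/s$ is constant on $(0,r_0)$ and $f$ is constant on $(r_0,\infty)$. Hence $f$ is a ramp.

Conversely, let $f=\tau_{a,b}$ and $f_1,f_2<f$. Assume first that $a$ and $b$ are finite. Then $f_i(b/a)<b$, since otherwise (2.4) would give $f_i\ge f$. Put $\ell(s):=(as+b)/2$. The continuous functions $\ell-f_i$ are at least $|as-b|/2$ and are positive at $b/a$. So they are bounded below by some $\varepsilon>0$, and we can take $g:=\min\{f,\ell-\varepsilon\}$.

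If $f(s)=as$, there are $r>0$ and $a'\in(0,a)$ with $f_i(s)\le a's$ for $s\ge r$ and $i=1,2$. Then we take $g(s):=\min\{as,a's+ar\}$. The case of constant $f$ follows by applying $\sharp$. ∎

## 3 Order isomorphisms

For $c>0$, a real number $k\ne0$ and $\rho\in\mathcal R_\infty$, define

$$(T_{c,k}\rho)(Z):=(1-k)\mathbb E[Z]+(S_c\rho)(kZ).\tag{3.1}$$

Thus $T_{c,1}=S_c$. The parameter $k$ rescales the excess of the risk over the mean, and for $k<0$ it also interchanges the two tails. The functional $T_{c,k}\rho$ need not be monotone, so in general $T_{c,k}$ maps only a part of $\mathcal R_\infty$ into $\mathcal R_\infty$.

We have $(T_{c,k}\rho)(Z)=\rho(W)$, where $W:=(kZ)_c+(1-k)\mathbb E[Z]$. The passage from $Z$ to $W$ is a bijection of the set of distributions with bounded support. By (2.1) and (2.3), $\rho_f(W)=\rho_{G_{c,k}f}(Z)$ for all $f\in\mathfrak F$, where

$$(G_{c,k}f)(s):=kc\,f(s/c)\ \text{ if }k>0,\qquad G_{c,k}f:=(G_{c,|k|}f)^\sharp\ \text{ if }k<0.$$

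The map $G_{c,k}$ is a bijection of $\mathfrak F$. It acts on the parameters of ramps by

$$(a,b)\mapsto(ka,\,kcb)\ \text{ if }k>0,\qquad(a,b)\mapsto(|k|cb,\,|k|a)\ \text{ if }k<0.\tag{3.2}$$

**Theorem 3.1** (i) *Let $\mathcal L$ and $\mathcal L'$ be lower sets of $\mathcal R_\infty$, and suppose that $\mathcal L$ contains a risk measure other than the expectation. Then for every order isomorphism $\Psi:\mathcal L\to\mathcal L'$ there are unique $c>0$ and $k\neq0$ such that $\Psi\rho=T_{c,k}\rho$ for all $\rho\in\mathcal L$.*

(ii) *The classes $\mathcal R_p$ and $\mathcal R_q$ are order isomorphic iff $p=q$. The order automorphisms of $\mathcal R_p$ are exactly the maps $S_c$, $c>0$.*

The main step of the proof is the following lemma.

**Lemma 3.1** *Let $K$ and $K'$ be convex lower sets of $\mathfrak F$ containing nonzero functions, and let $\psi:K\to K'$ be an order isomorphism. Suppose that $\psi$ maps the segment joining any two incomparable elements onto the segment joining their images. Then $\psi$ is the restriction of some $G_{c,k}$.*

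**Proof.** Let $D:=\{(a,b):\tau_{a,b}\in K\}$, and define $D'$ in the same way. These are nonempty lower sets of $(0,\infty]^2$ in the coordinatewise order. The criterion of Lemma 2.1(ii) involves only functions below $f$. Hence $\psi$ induces an order isomorphism $D\to D'$, which we also denote by $\psi$.

*Separation of the coordinates.* Two points of $D$ have a common coordinate iff they are comparable and the order interval between them is totally ordered. So $\psi$ and $\psi^{-1}$ preserve this relation. The maximal sets of pairwise related points are the nonempty rows and columns of $D$. Therefore $\psi$ maps the rows and columns of $D$ bijectively onto the rows and columns of $D'$.

Two distinct such lines can meet only if one is a row and the other is a column. Any two columns of $D$ meet a common row, because $D$ is a lower set. Hence the images of all columns are of the same kind. Every row meets a column, so the images of the rows are of the other kind. Composing $\psi$ with $\sharp$ if necessary, we may thus assume that

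$$\psi(a,b)=(A(a),B(b)).$$

Here $A$ and $B$ are increasing bijections from the projections $I$ and $J$ of $D$ onto the corresponding projections of $D'$. All these projections are subintervals of $(0,\infty]$ with infimum zero. In particular $A$ and $B$ are continuous, and they are finite on $I^\circ:=(0,\sup I)$ and $J^\circ:=(0,\sup J)$.

Let $D^\circ$ be the set of points which are strictly smaller, in both coordinates, than some point of $D$. If $a\in I^\circ$, then $(a,b)\in D^\circ$ for all small $b$. The same holds with the roles of the coordinates interchanged.

*Mixtures of two ramps.* Take $(a_0,b_0),(a_1,b_1)\in D^\circ$ with $a_1<a_0$ and $b_1>b_0$. For $t\in(0,1)$ put

$$f_t:=(1-t)\tau_{a_0,b_0}+t\tau_{a_1,b_1},\qquad a_t:=(1-t)a_0+ta_1,\qquad b_t:=(1-t)b_0+tb_1.$$

We have $f_t(s)\le a_ts$, with equality iff $s\le b_0/a_0$. Also $f_t(s)\le b_t$, with equality iff $s\ge b_1/a_1$. Together with (2.4) this gives three facts about the pairs $(a,b)$ with $\tau_{a,b}\le f_t$:

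- the largest value of $a$ is $a_t$;
- the largest value of $b$ is $b_t$;
- the largest value of $b$ subject to $a=a_t$ is $a_tb_0/a_0$.

By assumption, $\psi f_t$ is a mixture, with some weight $t'\in(0,1)$, of the ramps with parameters $(A(a_i),B(b_i))$, $i=0,1$. These parameters are finite and are ordered in the same way as the original ones, so the three facts apply to $\psi f_t$ as well. Since $\psi$ maps the ramps below $f_t$ onto the ramps below $\psi f_t$, and $A,B$ are increasing, we obtain

$$A(a_t)=(1-t')A(a_0)+t'A(a_1),\qquad B(b_t)=(1-t')B(b_0)+t'B(b_1),\tag{3.3}$$

$$B(a_tb_0/a_0)=A(a_t)B(b_0)/A(a_0).\tag{3.4}$$

*Solution of these equations.* Fix $(a,b)\in D^\circ$ and $x\in(0,1)$. Take $(a_0,b_0):=(a,b)$ and $a_1\in(0,xa)$. Choose $b_1>b$ so close to $b$ that $(a_1,b_1)\in D^\circ$, and choose $t$ with $a_t=xa$. Then (3.4) reads

$$\frac{A(xa)}{A(a)}=\frac{B(xb)}{B(b)}.$$

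Any two values of $a$ in $I^\circ$ can be paired with a common $b$, and every $b\in J^\circ$ can be paired with some $a$. Hence both ratios equal a number $h(x)\in(0,1)$ which depends neither on $a\in I^\circ$ nor on $b\in J^\circ$. The function $h$ is increasing and $h(xx')=h(x)h(x')$. Therefore $h(x)=x^d$ for some $d>0$, and

$$A(a)=\kappa a^d\ \text{ on }I^\circ,\qquad B(b)=\lambda b^d\ \text{ on }J^\circ,$$

with constants $\kappa,\lambda>0$.

Now apply (3.3) to $(a_0,b_0):=(2\varepsilon,\varepsilon)$, $(a_1,b_1):=(\varepsilon,2\varepsilon)$ and $t:=1/2$, with small $\varepsilon>0$. Divide the two equations by $\kappa\varepsilon^d$ and $\lambda\varepsilon^d$, respectively, and add them. The weight $t'$ cancels, and we get $2(3/2)^d=2^d+1$. For $d\ne1$ the function $x^d$ is strictly convex or strictly concave, so $d=1$. By continuity, $A(a)=\kappa a$ on all of $I$ and $B(b)=\lambda b$ on all of $J$.

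By (3.2), $\psi$ agrees with $G:=G_{\lambda/\kappa,\,\kappa}$ on the ramps in $K$. Clearly $\psi0=0$. For nonzero $f\in K$, Lemma 2.1(i) gives

$$\psi f=\sup_{\tau\le f}\psi\tau=\sup_{\tau\le f}G\tau=Gf,$$

where the suprema are pointwise and taken over ramps. Undoing the composition with $\sharp$, if there was one, replaces $G$ by $G_{\lambda/\kappa,\,-\kappa}$. ∎

**Proof of Theorem 3.1.** For $\rho\in\mathcal R_\infty$ put

$$K_\rho:=\{f\in\mathfrak F:\rho_f\le\rho\}.$$

This is a convex lower set of $\mathfrak F$. It is contained in $\mathfrak F_1$ because $\rho\le\mathsf{AV@R}_1$. By (1.2), $\rho=\sup_{f\in K_\rho}\rho_f$.

Let $\rho\in\mathcal L$, $\rho\ne\mathbb E$. Then $K_\rho$ contains nonzero functions. By (P2), the formula $\Psi\rho_f=\rho_{\psi f}$ defines a map $\psi:K_\rho\to K_{\Psi\rho}$ which satisfies the assumptions of Lemma 3.1. So there are $c$ and $k$ with $\Psi\rho_f=T_{c,k}\rho_f$ for all $f\in K_\rho$. By (P1), $\Psi\rho=T_{c,k}\rho$.

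For any two such risk measures $\rho$, both sets $K_\rho$ contain all ramps with sufficiently small $a$ and $b$. By (3.2), the action on these ramps determines $(c,k)$. Hence the pair $(c,k)$ is unique and does not depend on $\rho$. Since $0\in K_\rho$, the formula also holds for $\mathbb E=\rho_0$. This proves (i).

Let $\Psi:\mathcal R_p\to\mathcal R_q$ be an order isomorphism. By (i), $\Psi=T_{c,k}$. Consider the parameters $(a,b)$ of those ramps whose risk measures (2.2) belong to $\mathcal R_p$. For every $p$, the values of $a$ fill the interval $(0,1]$ and the values of $b$ are unbounded. A map (3.2) can take one such set onto another only if $k=1$. Thus $\Psi=S_c$. By Proposition 1.1, $\mathcal R_q=S_c\mathcal R_p=\mathcal R_p$, and hence $p=q$. The converse is contained in Proposition 1.1. This proves (ii). ∎

In particular, every order automorphism of $\mathcal R_p$ preserves convex combinations and permutes the Average Value-at-Risk measures. The next corollary contains the answer to the question about relabelings.

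**Corollary 3.1** (i) *Let $\theta$ be a Borel bijection of $[0,1]$. Suppose that for every $\rho\in\mathcal R_\infty$ the result of replacing $\mathsf{AV@R}_\alpha$ by $\mathsf{AV@R}_{\theta(\alpha)}$ in a Kusuoka representation of $\rho$ does not depend on the representation, and that the same is true of $\theta^{-1}$. Then $\theta=\theta_c$ for some $c>0$.*

(ii) *An order automorphism of $\mathcal R_p$ which fixes one risk measure not of the form $(1-\lambda)\mathbb E+\lambda\,\mathsf{AV@R}_1$, $\lambda\in[0,1]$, is the identity.*

(iii) *For $\rho,\rho'\in\mathcal R_\infty$, the sets $\{\sigma\in\mathcal R_\infty:\sigma\le\rho\}$ and $\{\sigma\in\mathcal R_\infty:\sigma\le\rho'\}$ are order isomorphic iff $\rho'=T_{c,k}\rho$ for some $c>0$ and $k\ne0$.*

**Proof.** The two substitutions in (i) define mutually inverse maps of $\mathcal R_\infty$. They commute with maxima, since a maximum is represented by the union of the representing sets. So they are order automorphisms. Applying Theorem 3.1(ii) and evaluating at $\mathsf{AV@R}_\alpha$ we obtain (i).

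For (ii), suppose that $S_c\rho=\rho$ with $c\ne1$. Passing to the inverse if necessary, we may assume that $c>1$. For $f\in K_\rho$ the functions $c^nf(s/c^n)$ increase to $f'(0+)s$. Hence

$$\rho=\sup_nS_{c^n}\rho=(1-\lambda)\mathbb E+\lambda\,\mathsf{AV@R}_1,\qquad\lambda:=\sup_{f\in K_\rho}f'(0+).$$

Necessity in (iii) follows from Theorem 3.1(i), the case $\rho=\mathbb E$ being trivial. Conversely, let $\rho'=T_{c,k}\rho$. The identities $\rho'(Z)=\rho(W)$ and $\rho_{G_{c,k}f}(Z)=\rho_f(W)$ show that $G_{c,k}$ maps $K_\rho$ onto $K_{\rho'}$. Taking suprema we see that $T_{c,k}$ maps the first set in (iii) onto the second. It is an order isomorphism because the passage from $Z$ to $W$ is a bijection on distributions. ∎

**Remark 3.1** It is essential that the class contains maxima of spectral risk measures. Identify $f\in\mathfrak F_1$ with the closure of $\{(s,v):0\le v\le f(s)\}$. In this way we get all closed convex subsets of the cone $\{0\le v\le s\}$ which contain the ray $v=0$. The linear map $(s,v)\mapsto(2s-v,v)$ takes this cone and this ray onto themselves. So it defines an order automorphism of the set of spectral risk measures on $L_\infty$. It sends $\tau_{a,b}$ to $\tau_{a/(2-a),\,b}$. Thus it fixes every $\mathsf{AV@R}_\alpha$ without being the identity, and it does not preserve mixtures.

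**Example 1** Let $\lambda\in(0,1]$ and $\rho^\lambda(Z):=\mathbb E[Z]+\lambda\,\mathbb E\big[Z-\mathbb E[Z]\big]_+$. By [15, Example 2], this absolute semideviation risk measure has the representation

$$\rho^\lambda=\sup_{x\in(0,1)}\big\{(1-\lambda x)\mathbb E+\lambda x\,\mathsf{AV@R}_{1-x}\big\}.$$

By (2.2), this is the supremum of $\rho_{\tau_{a,b}}$ over $a,b>0$ with $a+b=\lambda$. Hence $S_c\rho^\lambda$ is the supremum over $a+b/c=\lambda$.

For $\beta>1$, the expectile $e_\beta(Z)$ is the root $t$ of the equation $\beta\,\mathbb E[Z-t]_+=\mathbb E[t-Z]_+$. It equals the maximum of $\mathbb E[\zeta Z]$ over the probability densities $\zeta$ with $\operatorname{ess\,sup}\zeta\le\beta\operatorname{ess\,inf}\zeta$ (see [4]). On the other hand, (2.2) is the maximum of $\mathbb E[\zeta Z]$ over the densities with $1-a\le\zeta\le1+b$. So $e_\beta$ is the supremum of $\rho_{\tau_{a,b}}$ over $1+b=\beta(1-a)$, that is, over $a+b/\beta=1-1/\beta$. We conclude that

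$$e_\beta=S_\beta\,\rho^{1-1/\beta}.\tag{3.5}$$

Thus no property formulated only in terms of the order of $\mathcal R_p$ can distinguish an expectile from the corresponding absolute semideviation. ∎

For convex risk measures there are two further obvious symmetries, a change of the monetary unit and the addition of a constant. Together with the maps $S_c$ they generate the whole group.

**Theorem 3.2** *The classes $\mathcal C_p$ and $\mathcal C_q$ are order isomorphic iff $p=q$. The order automorphisms of $\mathcal C_p$ are exactly the maps*

$$(\Psi\rho)(Z)=\eta\,(S_c\rho)(Z/\eta)+\bar m,\qquad c>0,\ \eta>0,\ \bar m\in\mathbb R.\tag{3.6}$$

**Proof.** By Proposition 1.1 the maps (3.6) are order automorphisms of $\mathcal C_p$. Conversely, let $\Psi:\mathcal C_p\to\mathcal C_q$ be an order isomorphism. Put $K^p:=\{f\in\mathfrak F_1:\rho_f\in\mathcal R_p\}$. This is a convex lower set of $\mathfrak F$. By Theorem 2.1(i), the irreducible elements $\rho_f+m$ of $\mathcal C_p$ can be identified with the pairs $(f,m)\in K^p\times\mathbb R$. Evaluating at $\nu=0$ and at large multiples of point masses, we see that they are ordered coordinatewise. So $\Psi$ induces an order isomorphism $K^p\times\mathbb R\to K^q\times\mathbb R$.

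Consider a totally ordered subset of $K^p\times\mathbb R$ which has no lower bound and contains the order interval between any two of its points. Any two of its points $(f,m)$ and $(f',m')$ have a common coordinate, since otherwise it would contain the incomparable points $(f,m')$ and $(f',m)$. So it lies in a fiber $\{f\}\times\mathbb R$ or in a set $K^p\times\{m\}$. The second case is impossible, because $(0,m)$ would be a lower bound. Hence the fibers are exactly the maximal subsets of this kind, and $\Psi$ maps fibers onto fibers.

It follows that $\Psi(f,m)=(\psi f,\varphi_f(m))$, where $\psi:K^p\to K^q$ is an order isomorphism and each $\varphi_f$ is an increasing bijection of $\mathbb R$. We have $\psi0=0$, and $(0,m)$ is the largest point of $\{0\}\times\mathbb R$ below $(f,m)$. Therefore $\varphi_f=\varphi_0=:\varphi$ for all $f$.

Property (P2), applied to pairs with $m=0$, shows that $\psi$ satisfies the assumptions of Lemma 3.1. Comparing the parameters of ramps as in the proof of Theorem 3.1(ii), we get $\psi=G_{c,1}$ for some $c>0$.

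Now take a nonzero $f\in K^p$ and $m_0>m_1$. The points $(0,m_0)$ and $(f,m_1)$ are incomparable. By (P2), their mixture with weight $t$ is mapped to a mixture of their images. Since $\psi(tf)=t\psi f$, the weight is again $t$. Hence

$$\varphi\big((1-t)m_0+tm_1\big)=(1-t)\varphi(m_0)+t\varphi(m_1),$$

so that $\varphi(m)=\eta m+\bar m$ with $\eta>0$. This proves (3.6) for irreducible $\rho$, and by (1.2) and (P1) for all $\rho\in\mathcal C_p$. In particular $\mathcal C_q=\Psi\mathcal C_p=\mathcal C_p$, and thus $p=q$. ∎

Of the two operations in the Kusuoka representation, the maximum therefore determines mixing. We leave open whether the converse holds, that is, whether every bijection of $\mathcal R_p$ which preserves convex combinations is one of the maps $S_c$.
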